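# Separating Values from Policies Under Bounded Bellman Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Pazis, Parr and How use the median of means to make the number of samples stored per state-action pair depend on the variance of the Bellman backup instead of its range. Their variance is a maximum over all value functions that their algorithm produces. We study what is possible when only the backup of the *optimal* value function has variance at most $\sigma^2$.

Let $H=1/(1-\gamma)$, and suppose each pair is sampled $k$ times, where $k$ is at least polylogarithmic. Up to logarithmic factors, the optimal values can be estimated to within $\sigma H/\sqrt k$, but the minimax loss of a stationary policy is
$$\frac{\sigma H}{\sqrt k}\Big(1+\frac Hk\Big).$$
The lower bound needs only three states. It also applies to exploration algorithms that stop learning from a pair after $k$ visits. The median-of-means fixed point attains it.

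When the backup errors are bounded by a known $\sigma$ and the same total budget is spent adaptively through a generative model, the last factor becomes $1+H/(Ak)$, where $A$ is the number of actions. This is again tight up to logarithmic factors.

## 1 Introduction

Median-PAC [1] stores about $\tilde\sigma^2H^2/\epsilon^2$ samples per state-action pair in order to act $\epsilon$-optimally. Here $\tilde\sigma^2$ bounds the variance of a one-sample backup of every value function computed during the run. The range of the values does not enter, so a nearly noiseless problem needs few samples even when its horizon is long.

However, $\tilde\sigma$ depends on the algorithm as well as on the Markov decision process (MDP). The natural improvement would replace it by $\sigma$, a bound on the standard deviation of the backup of $V^*$. For estimating values this replacement works, by a short contraction argument.

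We show that it fails for policies, and we determine by how much. The table gives the minimax error, up to logarithmic factors, with $k$ samples per pair on average and success probability $0.9$. It assumes $\gamma\ge1/2$, at least three states and two actions, and $k$ at least polylogarithmic.

| Task | Backup errors at $V^*$ | Minimax error |
|---|---|---|
| Optimal values, any sampling | variance $\le\sigma^2$, or bounded by $\sigma$ | $\frac{\sigma H}{\sqrt k}$ |
| Stationary policy, nonadaptive sampling | variance $\le\sigma^2$, or bounded by $\sigma$ | $\frac{\sigma H}{\sqrt k}\left(1+\frac Hk\right)$ |
| Stationary policy, adaptive sampling | bounded by $\sigma$ | $\frac{\sigma H}{\sqrt k}\left(1+\frac H{Ak}\right)$ |

With $S$ states, policy learning therefore adds a term $SA(\sigma H^2/\epsilon)^{2/3}$ to the sample complexity of value estimation. For bounded errors, adaptivity lowers this term to $SA^{1/3}(\sigma H^2/\epsilon)^{2/3}$ and no further. For example, at accuracy $\epsilon=\sigma H$ the values need polylogarithmically many samples per pair, while a nonadaptively learned policy needs about $H^{2/3}$.

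Neither effect appears in the usual worst case over rewards in $[0,1]$. There, values and policies cost the same, and uniform sampling is optimal [2–5].

## 2 Background, notation, and definitions

An MDP has $S\ge3$ states, $A\ge2$ actions and discount factor $\gamma\in[1/2,1)$. Sampling a pair $z=(s,a)$ returns a reward $r$ and a next state $s'$, independently of earlier samples. Rewards have finite means. They may be random, unbounded, and correlated with $s'$.

For a function $f$ on states, $P_zf$ and $\operatorname{sd}_z(f)$ denote the mean and standard deviation of $f(s')$. All norms are maximum norms.

Let $V^*$ and $Q^*$ be the optimal value functions, and let $g(s,a)=V^*(s)-Q^*(s,a)\ge0$. A stationary, possibly randomized policy $\pi$ satisfies
$$V^*(s)-V^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^tg(z_t).\tag{1}$$
Its **loss** is $\|V^*-V^\pi\|$.

**Definition 2.1.** The *backup error* of a sample from $z$ is $\xi=r+\gamma V^*(s')-Q^*(z)$. It has mean zero. For $\sigma>0$, the class $\mathcal M_2(\sigma)$ contains the MDPs with $\mathbb E\xi^2\le\sigma^2$ at every pair. Its subclass $\mathcal M_\infty(\sigma)$ contains those with $|\xi|\le\sigma$ almost surely.

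**Definition 2.2.** A *learner* samples pairs of its choice and returns a stationary policy or an estimate of $V^*$. It is *nonadaptive* if the number of samples from each pair is fixed in advance. It has *budget* $k$ if it never draws more than $SAk$ samples in total.

An exploration algorithm instead follows a single trajectory. Let $V_t$ be its expected discounted return from time $t$, given its history. Following [1], its *total cost of exploration* at accuracy $\epsilon$ is $\sum_t\max\{0,V^*(s_t)-V_t-\epsilon\}$.

**Definition 2.3.** An exploration algorithm is *$k$-capped* if its action distribution depends only on the current state, its random seed, and the ordered list of transitions that were among the first $k$ visits to their pair.

Median-PAC with largest batch size $k$ is $2k$-capped when ties are broken by a fixed or uniformly random rule.

## 3 The median of means

Let $k_m$ be an odd divisor of $k$. The median of means, $\operatorname{mom}$, divides $k$ numbers into $k_m$ equal groups and returns the median of the group averages. It is monotone and commutes with adding a constant. Write $\tau=\sqrt{4k_m/k}\le2$.

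We use a slight extension of the backup in [1]. Fix nonempty action sets $\mathcal A(s)$, a number $\lambda\in[0,\gamma]$, and a terminal estimate $\hat V$. Given $k$ samples $(r_i,s_i')$ from each allowed pair $z$, put
$$T_zW=\operatorname{mom}_i\big(r_i+\lambda W(s_i')+(\gamma-\lambda)\hat V(s_i')\big),\qquad TW(s)=\max_{a\in\mathcal A(s)}T_{s,a}W.\tag{2}$$

The map $T$ is monotone and satisfies $T(W+c)=TW+\lambda c$, so it is a $\lambda$-contraction. If $TW\ge W-b$, its fixed point is at least $W-b/(1-\lambda)$. The analogous upper bound also holds. A *greedy policy* attains the maximum in (2) at the fixed point.

Allowing all actions and taking $\lambda=\gamma$ gives the backup of [1] without its bonus and truncation.

## 4 A toll with no backup error

The lower bounds use an MDP with three states $d,x_0,x_1$ and parameters $p\in(0,1]$ and $\Delta\in(0,\sigma/4]$. Each $x_i$ has a nonempty set of *live* actions. A hidden bit $\theta$ marks $x_\theta$ as the good state, and one live action $a^*$ of $x_\theta$ is special.

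- At $d$, the first action leads to $x_1$ and all others lead to $x_0$. The reward is $\Delta$.
- A live action at $x_i$ returns to $d$ with probability $p$ and otherwise stays at $x_i$. It pays $\pm\sigma/2$, independently of the transition. This payment has mean $\Delta$ at $(x_\theta,a^*)$ and mean $0$ elsewhere.
- A live action that returns from $x_{1-\theta}$ to $d$ is also charged a **toll** of $\gamma\Delta H$.
- Every other action at $x_i$ leads to $d$ with reward $-\Delta H$.

Any further states are absorbing with reward zero.

The optimal value is $\Delta H$ at $d$ and $x_\theta$, and $0$ at $x_{1-\theta}$. The toll exactly cancels the gain in optimal value from returning to $d$, so it contributes nothing to the backup error.

A policy that chooses wrongly at $d$ pays the toll again and again, and loses about $p\Delta H^2$. To find $\theta$, a learner must either detect the small mean $\Delta$ or see a return. With $k$ samples it can do neither reliably when $\Delta\approx\sigma/\sqrt k$ and $p\approx1/k$.

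## 5 Adaptive sampling

In $\mathcal M_\infty(\sigma)$, two samples from the same pair reveal the difference between the optimal values of their next states, to within $O(\sigma)$. A toll seen under one action is thus informative about all other actions. Our algorithm stores such differences in a graph, which needs only $O(S)$ edges.

Fix an integer $1\le n\le H$. Let $L$ be the least odd integer exceeding $C_0\ln(SAH)$, where $C_0$ is a sufficiently large absolute constant. Set
$$m=\min\{An,\lfloor H\rfloor\},\quad \ell=2\lceil\log_2S\rceil,\quad J=\ell+2,\quad E_0=\sigma H\sqrt{L/n},\quad \Gamma=10^4\ell E_0 .$$

Each pair $z$ has one permanent *anchor* sample $(r_z,y_z)$ and a current *batch* of $n$ other samples. Let $\hat B_zV$ be the batch average of $r+\gamma V(s')$.

The algorithm keeps a graph on the states, initially without edges. To **record** a sample $(r,s')$ from $z$, it checks whether the graph distance from $s'$ to $y_z$ exceeds $\ell$. If so, it joins them by an edge carrying the constraint
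$$|\gamma(V(s')-V(y_z))-w|\le3\sigma,\tag{3}$$
where the label $w$ is a multiple of $\sigma$ nearest to $r_z-r$.

Let $\Pi W$ be the largest function below $W$ that satisfies all the constraints. The *current value function* is the solution of
$$V=\Pi\big(s\mapsto\max_a\hat B_{s,a}V\big),\tag{4}$$
and the *current policy* maximizes $\hat B_{s,a}V$. Lemma 9.6 shows that both are well defined.

A *rollout* follows a policy for $m$ steps using fresh samples. Given an estimate $\hat V$, its *score* is
$$Y=\hat V(s_0)-\sum_{i<m}\gamma^ir_i-\gamma^m\hat V(s_m).$$

**Algorithm 1**

1. Draw all anchors and batches, and record the batches. Let $\hat V$ be the current value function; it stays fixed from now on. Let $U$ be the set of all states.
2. For each phase $j=1,\dots,J$:
   - Run $100S$ *rounds*. In each round, roll out the current policy from a uniformly random state of $U$ (from any state if $U$ is empty), and then record the rollout. Pick one of its $m$ steps uniformly, replace the batch of that step's pair with a fresh one, and record the new batch.
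   - Let $\pi_j$ be the policy of a uniformly chosen round of this phase. From each $s\in U$, roll out $\pi_j$ a total of $L$ times without recording. Remove $s$ from $U$ if at least $3L/8$ of the scores are at most $\Gamma$.
3. Set $\mathcal A(s)=\{\pi_1(s),\dots,\pi_J(s)\}$ and draw $Lm$ fresh samples from each allowed pair. Return a greedy policy for (2), with $L$ groups, $\lambda=1-1/m$ and terminal estimate $\hat V$.

## 6 Analysis

The proofs are in the appendix. Below, $c$ and $C$ are positive absolute constants. We begin with the guarantee for the median of means, which does not require knowing $\sigma$.

**Theorem 6.1.** *Consider an MDP in $\mathcal M_2(\sigma)$ and $k$ samples from each pair, where $k$ is a multiple of an odd $k_m\ge\frac{50}9\ln\frac{7SAH}\delta$. Use (2) with all actions and $\lambda=\gamma$. With probability at least $1-\delta$, the fixed point is within $2\sigma H\sqrt{k_m/k}$ of $V^*$, and every deterministic greedy policy has loss at most*
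$$44\,\sigma H\sqrt{\frac{k_m}k}\Big(1+\frac{Hk_m}k\Big).$$

No learner can avoid the second factor.

**Theorem 6.2.** *Let $\delta\in(0,1/4)$ and $\Lambda=\ln\frac1{4\delta}\le k$. Fix two pairs at different states. For every learner that samples each of these two pairs at most $k$ times, there is an MDP in $\mathcal M_\infty(\sigma)$ on which, with probability greater than $\delta$, its stationary policy has loss at least*
$$\epsilon_k=\frac{\sigma H}{640}\sqrt{\frac\Lambda k}\Big(1+\frac{H\Lambda}k\Big).$$
*Every nonadaptive learner with budget $k$ satisfies this hypothesis with $2k$ in place of $k$.*

When $\delta\le1/(SAH)$ and $k_m$ is as small as allowed, the two policy bounds agree up to an absolute constant. The lower bound carries over to exploration.

**Corollary 6.3.** *Let $\delta$, $k$ and $\epsilon_k$ be as in Theorem 6.2. For every $k$-capped algorithm there is an MDP in $\mathcal M_\infty(\sigma)$ on which, with probability greater than $\delta$, the total cost of exploration is infinite at every accuracy $\epsilon<\epsilon_k$.*

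With its parameter $\epsilon_a$ set to $\tilde\sigma\sqrt{4k_m/k}$, Theorem 5.4 of [1] states a finite cost at accuracy $10\tilde\sigma H\sqrt{k_m/k}$. Taking $\delta=0.1$ in Corollary 6.3 shows that $\tilde\sigma$ cannot be replaced by $\sigma$ there once $H\ge Ck\sqrt{k_m}$. Shifting the rewards and adding unreachable states meets that theorem's side conditions. No change of estimator or bonus helps while the cap remains.

We now turn to adaptive learners.

**Theorem 6.4.** *For every learner with integer budget $k\ge1$, there is an MDP in $\mathcal M_\infty(\sigma)$ on which, with probability at least $1/3$, its stationary policy has loss at least*
$$c\,\frac{\sigma H}{\sqrt k}\Big(1+\frac H{Ak}\Big).$$
*If the learner estimates $V^*$ instead, the same holds with error at least $c\,\sigma H/\sqrt k$.*

**Theorem 6.5.** *Let $k\ge C\ln^2(SAH)$, and let $\sigma$ be known. There is an adaptive learner with budget $k$ that, on every MDP in $\mathcal M_\infty(\sigma)$ and with probability at least $0.9$, returns a deterministic stationary policy of loss at most*
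$$C\ln^{9/2}(SAH)\,\frac{\sigma H}{\sqrt k}\Big(1+\frac H{Ak}\Big).$$

## 7 Related work

The value bound in Theorem 6.1 follows directly from the concentration and contraction lemmas of [1]. The standard conversion from values to policies [6] then gives loss $\tilde O(\sigma H^2/\sqrt k)$. Our results show that, with $k$ samples per pair, the correct conversion factor is $1+H/k$ up to logarithms.

For rewards in $[0,1]$, both values and policies need $\tilde\Theta(SAH^3/\epsilon^2)$ samples [2–4]. Zurek and Chen [5] recently gave bounds that match up to constants. The variance at $V^*$ has been used as a measure of difficulty for regret [7, 8], for policy identification [9], and for value estimation [10]. Those guarantees retain terms or conditions that depend on the range of the rewards or values. To our knowledge, the two policy rates in the table are new.

Several of our tools come from earlier work:

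- Decoupling a fixed point from the samples at one pair by pinning a scalar is the leave-one-out method of [3, 4].
- Lemma 9.3 is a form of the total-variance argument of [2].
- The rule for adding edges is the greedy spanner of Althöfer et al. [11].
- The counting in Lemma 9.8 is related to description-length bounds for adaptive data analysis [12] and to the union bound over sample profiles in [13].
- Planning with a shortened horizon is studied in [14], and with a terminal estimate in [15].
- The lower bounds use standard testing inequalities [16, Chapters 14–15].

## 8 Discussion

Small variance at $V^*$ says that an optimal agent is rarely surprised. It does not limit how often a slightly wrong policy is sent back to repeat its mistake. This matters when the number of samples is below the horizon, a regime that variance-based bounds make relevant.

Two limitations remain. First, for adaptive learners in the larger class $\mathcal M_2(\sigma)$, Theorems 6.1 and 6.4 match up to logarithms when $A$ is fixed, but leave the factor between $1+H/(Ak)$ and $1+H/k$ in general. Second, our upper bounds use a generative model, and our lower bounds concern stationary policies and capped algorithms. An agent that keeps learning can react to the first toll it pays.

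## 9 Appendix: Analysis

We first establish lemmas about the median of means, the toll MDP, and Algorithm 1. The proofs of the results in Section 6 follow them.

**Lemma 9.1.** *Consider (2) for an MDP in $\mathcal M_2(\sigma)$, and suppose $\tau\sigma+(\gamma-\lambda)\|\hat V-V^*\|\le b$. For a fixed pair $z$ and a fixed function $W=V^*+D$, with probability at least $1-2e^{-9k_m/50}$,*
$$|T_zW-Q^*(z)-\lambda P_zD|\le b+\tau\operatorname{sd}_z(D).$$

*Proof.* The arguments of $\operatorname{mom}$ are
$$Q^*(z)+\xi_i+\lambda D(s_i')+(\gamma-\lambda)(\hat V-V^*)(s_i').$$
Dropping the last term changes the result by at most $(\gamma-\lambda)\|\hat V-V^*\|$. The remaining variables have mean $Q^*(z)+\lambda P_zD$ and standard deviation at most $v=\sigma+\operatorname{sd}_z(D)$.

We now argue as in [1, Lemmas 9.4–9.5]. By Cantelli's inequality, a group average exceeds its mean by more than $\tau v$ with probability at most $1/5$. By Hoeffding's inequality, at least half the groups do so with probability at most $e^{-2k_m(3/10)^2}=e^{-9k_m/50}$. The lower tail is the same. ∎

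A fixed point depends on the samples at any one pair only through a single number.

**Lemma 9.2.** *Let $W$ be the fixed point of $W\mapsto\Pi(s\mapsto\max_aT_{s,a}W)$, where $\Pi$ is any nonexpansive map and the $T_z$ are any $\lambda$-Lipschitz functionals, with $\lambda<1$. Let $W^{z,u}$ be the fixed point obtained when $T_z$ is replaced by the constant $u$. Then $W^{z,u}$ does not depend on $T_z$, it equals $W$ at $u=T_zW$, and $\|W^{z,u}-W^{z,u'}\|\le|u-u'|$.*

*Proof.* The modified map is a contraction that does not involve $T_z$, and it fixes $W$ when $u=T_zW$. The last claim follows from
$$\|W^{z,u}-W^{z,u'}\|\le\max\{|u-u'|,\ \lambda\|W^{z,u}-W^{z,u'}\|\}.\qquad∎$$

We have no useful bound on $\operatorname{sd}_z(D)$ at an individual pair. A convex potential absorbs it along a trajectory.

**Lemma 9.3.** *Let $\pi$ be deterministic and stationary, let $\|D\|\le E$ with $E>0$, and let $b\ge0$. Suppose that for every $z=(s,\pi(s))$,*
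$$g(z)\le P_zD-D(s)+b+\tau\operatorname{sd}_z(D).$$
*Then the loss of $\pi$ is at most $4E+3Hb+\frac92H\tau^2E$.*

*Proof.* Let $\phi(x)=(x+2E)^2/(2E)-E/2$. On $[-E,E]$ we have $0\le\phi\le4E$ and $1\le\phi'\le3$. Put $\Phi=\phi(D)$ and $v=\operatorname{sd}_z(D)$. Since $\phi$ is quadratic, $P_z\Phi=\phi(P_zD)+v^2/(2E)$. By convexity and $g\ge0$,
$$\begin{aligned}
P_z\Phi-\Phi(s)&\ge\phi'(D(s))\,(P_zD-D(s))+\frac{v^2}{2E}\\
&\ge g(z)-3b-3\tau v+\frac{v^2}{2E}\ \ge\ g(z)-3b-\tfrac92\tau^2E .
\end{aligned}$$
Also $P_z\Phi\le\gamma P_z\Phi+4E/H$. Substitute the resulting bound on $g$ into (1). The terms $\gamma P_z\Phi-\Phi(s)$ telescope to $-\Phi(s_0)\le0$. ∎

Together, the three lemmas convert a value guarantee into a policy guarantee.

**Lemma 9.4.** *In the setting of Lemma 9.1, let $b=(1-\lambda)E$ for a fixed $E>0$, and let $W$ be the fixed point of (2). Outside an event of probability $6SAHe^{-9k_m/50}$, the inequality $\|W-V^*\|\le E$ implies that every deterministic greedy policy has loss at most $22HE(1-\lambda+\tau^2/4)$.*

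*Proof.* For each allowed $z=(s,a)$, take the points $u\in V^*(s)+b\mathbb Z$ within $E$ of $V^*(s)$. There are at most $2/(1-\lambda)+1\le3H$ of them. By Lemma 9.2, with $\Pi$ the identity, each $W^{z,u}$ is independent of the samples at $z$. Outside the stated event, Lemma 9.1 therefore holds at $z$ for all these functions.

Suppose $D=W-V^*$ has norm at most $E$, and let $z=(s,a)$ be greedy. Then $T_zW=W(s)$ is within $b$ of a grid point $u$, so $\|W-W^{z,u}\|\le b$. Passing from $W^{z,u}$ to $W$ changes each of $T_zW$, $P_zD$ and $\operatorname{sd}_z(D)$ by at most $b$. Hence
$$W(s)\le Q^*(z)+\lambda P_zD+(3+\tau)b+\tau\operatorname{sd}_z(D).$$
Since $\tau\le2$ and $\lambda P_zD\le P_zD+b$, Lemma 9.3 applies with $6b$ in place of $b$. Using $E\le Hb$, the loss is at most $22Hb+\frac92H\tau^2E$, which implies the claim. ∎

Next we verify the properties of the toll MDP. The *guess* of a stationary policy is $1$ if it moves from $d$ to $x_1$ with probability greater than $1/2$, and $0$ otherwise.

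**Lemma 9.5.** *The MDP of Section 4 belongs to $\mathcal M_\infty(\sigma)$ and has $V^*(d)=V^*(x_\theta)=\Delta H$ and $V^*(x_{1-\theta})=0$. A stationary policy whose guess is not $\theta$ satisfies*
$$V^*(d)-V^\pi(d)\ge\Delta H(1+pH)/16 .$$

*Proof.* Compute the backups of the proposed values.

- At $d$, the backup is $\Delta H$ for a move to $x_\theta$ and $\Delta$ for a move to $x_{1-\theta}$.
- For a live action at $x_\theta$, the sampled backup is the random payment plus $\gamma\Delta H$.
- For a live action at $x_{1-\theta}$, it is the random payment alone, because the toll cancels $\gamma V^*(d)$.
- For any other action at $x_i$, it is $-\Delta$.

The Bellman equation holds, and $|\xi|\le\sigma/2+\Delta\le\sigma$.

A wrong move at $d$ has gap $\gamma\Delta H$. A policy with a wrong guess makes this move with probability at least $1/2$ at each visit. Every action at $x_i$ returns to $d$ with probability at least $p$, so the time $R$ between visits to $d$ satisfies $\mathbb E\gamma^R\ge\gamma^2p/(1-\gamma+\gamma p)$. The expected discounted number of visits is therefore
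$$\frac1{1-\mathbb E\gamma^R}\ge\frac{1+\gamma pH}{1+\gamma p}\ge\frac{1+pH}4 .$$
Now apply (1) and $\gamma\ge1/2$. ∎

The remaining lemmas concern Algorithm 1 on an MDP in $\mathcal M_\infty(\sigma)$. Write $N=100SJ$ for the number of rounds, $\beta=E_0/H$, and $\kappa=6\sigma\ell$. Since $n\le m\le H$,
$$m\beta\le E_0\qquad\text{and}\qquad\sigma\sqrt m\le E_0.\tag{5}$$
Call a graph with labels in $\sigma\mathbb Z$ *valid* if $V^*$ satisfies its constraints (3).

**Lemma 9.6.** *The algorithm's graph is always valid and has at most $2S$ edges. For any valid graph, $\Pi$ is well defined, is nonexpansive, and fixes $V^*$. Consequently (4) has a unique solution $V$. The function $D=V-V^*$ satisfies $\gamma|D(x)-D(y)|\le\kappa$ whenever $x$ and $y$ are within distance $\ell$.*

*Proof.* Both $r+\gamma V^*(s')$ and $r_z+\gamma V^*(y_z)$ are within $\sigma$ of $Q^*(z)$, and rounding costs at most $\sigma/2$. This proves validity.

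The graph has no cycle of length at most $\ell$. If it had more than $2S$ edges, repeatedly deleting vertices of degree at most two would leave a nonempty subgraph of minimum degree at least three. There, the nonbacktracking paths of length $\ell/2$ from one vertex would have at least $3\cdot2^{\ell/2-1}>S$ distinct endpoints, which is impossible.

The functions satisfying (3) include $V^*$. They are closed under adding constants and under pointwise suprema that are finite. Hence $\Pi$ is well defined, fixes $V^*$, is monotone, and commutes with constants. It is therefore nonexpansive, and the right side of (4) is a $\gamma$-contraction. Finally, $V$ and $V^*$ both satisfy (3), so $\gamma D$ changes by at most $6\sigma$ along each edge. ∎

The current value function depends on the batches, both directly and through the algorithm's past choices. To measure the resulting bias, condition on the anchors and suppose that $N+1$ batches per pair are drawn in advance.

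**Definition 9.7.** A *configuration* is a valid graph together with a batch index for each pair. Given a configuration, let $V$ solve (4) and let $D=V-V^*$. Let $f_z(x)$ be $\gamma(D(x)-D(y_z))$ clipped to $[-\kappa,\kappa]$. The *discrepancy* at $z$ is
$$e(z)=|\hat P_zf_z-P_zf_z|,$$
where $\hat P_z$ averages over the selected batch of $z$.

**Lemma 9.8.** *Let $e_t$ be the discrepancy, in the configuration at the start of round $t$, of the pair whose batch is replaced in that round. Then $\frac1N\sum_t\mathbb Ee_t\le18\ell\beta$.*

*Proof.* First fix a configuration and a pair $z$. Condition on every batch except the selected batch of $z$. Since $|\xi|\le\sigma$, contraction gives $\|D\|\le\sigma H$, and hence $|\hat B_zV-Q^*(z)|\le\sigma H$.

Cover this range of values by a grid of spacing $\sigma/\sqrt n$ with at most $3H^2$ points. By Lemma 9.2, $V$ is within $\sigma/\sqrt n$ of one of at most $3H^2$ functions that do not depend on the selected batch. Replacing $V$ by that function changes $e(z)$ by at most $4\sigma/\sqrt n$. With $\eta=\sqrt{nL}/\kappa$, Hoeffding's lemma gives
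$$\mathbb E\big[e^{\eta e(z)}\mid\text{all other batches}\big]\le6H^2\exp\Big(\frac{4\eta\sigma}{\sqrt n}+\frac{\eta^2\kappa^2}{2n}\Big)\le e^{2L}.\tag{6}$$

A *transcript* lists, for each round, the graph at its start and the pair whose batch is replaced. We count transcripts whose graphs are nested and valid and have at most $2S$ edges. An edge is specified by its ordered endpoints, one of at most seven valid labels, and the first round in which it is present. So the number of transcripts is at most
$$(7S^2N+1)^{2S}(SA)^N\le(8S^3AN)^N\le e^{LN}.$$

Fix one transcript, whether or not the algorithm produces it. It determines all batch indices, and so defines $e_1,\dots,e_N$ as functions of the batches. The batch discarded in round $t$ does not occur in $e_{t+1},\dots,e_N$. Integrate out the batch discarded in round 1, then the one discarded in round 2, and so on, applying (6) each time. This gives $\mathbb E\exp(\eta\sum_te_t)\le e^{2LN}$.

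The actual run produces one of the counted transcripts. Summing over them shows that the actual discrepancies satisfy $\mathbb E\exp(\eta\sum_te_t)\le e^{3LN}$. By Jensen's inequality, $\sum_t\mathbb Ee_t\le3LN/\eta=18N\ell\beta$. ∎

We can now show that the retained actions are good enough over a horizon of $m$ steps.

**Lemma 9.9.** *Let $\lambda=1-1/m$. Let $G(s)$ be the minimum of $\mathbb E_s\sum_t\lambda^tg(z_t)$ over policies that use only the action sets $\mathcal A(\cdot)$ of step 3. With probability at least $0.93$, we have $\|\hat V-V^*\|\le E_0$ and $\|G\|\le32\Gamma$.*

*Proof.* Let $\mathcal E$ be the event that every batch drawn in advance satisfies $|\hat B_zV^*-Q^*(z)|\le\beta$. By Hoeffding's inequality, it fails with probability at most $2SA(N+1)e^{-L/2}\le0.01$.

On $\mathcal E$, contraction gives $\|V-V^*\|\le E_0$ and $|\hat B_zV-Q^*(z)|\le E_0$ in every configuration. In particular, $\|\hat V-V^*\|\le E_0$, and every action of every current policy has gap at most $2E_0$.

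For a rollout, put $M'=\sum_{i<m}\gamma^i\xi_i$. This is a martingale sum, and $\mathbb E(M')^2\le m\sigma^2\le E_0^2$ by (5). Substituting the definition of $\xi_i$ into the score shows that on $\mathcal E$,
$$\Big|Y-\sum_{i<m}\gamma^ig(z_i)\Big|\le2E_0+|M'|.\tag{7}$$

*Most rounds have a small score.* Consider a round with policy $\pi$, and let $z=(s,\pi(s))$. The batch of $z$ has been recorded, so by Lemma 9.6 the clipping in $f_z$ is inactive on it. On $\mathcal E$,
$$V(s)\le\hat B_zV\le Q^*(z)+\beta+\gamma D(y_z)+P_zf_z+e(z).$$

Suppose that recording the rollout adds no edge. Then every step has $\gamma D(y_{z_i})=\gamma D(s_{i+1})-f_{z_i}(s_{i+1})$, and so
$$g(z_i)\le\gamma D(s_{i+1})-D(s_i)+\big(P_{z_i}f_{z_i}-f_{z_i}(s_{i+1})\big)+\beta+e(z_i).$$
Let $M$ be the $\gamma^i$-weighted sum of the terms in parentheses. It is a martingale sum, so $\mathbb E|M|\le\kappa\sqrt m\le6\ell E_0$. Summing the last display with weights $\gamma^i$, and using (5) and (7), gives
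$$Y\le5E_0+|M|+|M'|+\sum_{i<m}e(z_i).\tag{8}$$

The replaced pair is chosen uniformly from the $m$ steps, so in round $t$ the last sum has mean $m\,\mathbb Ee_t$. By Lemma 9.8 and $\ell\ge4$, the mean of the right side of (8), averaged over rounds, is at most $26\ell E_0$. At most $2S$ rounds add an edge. Markov's inequality now gives
$$\frac1N\sum_t\Pr(\mathcal E,\ Y_t>\Gamma)\le\frac{2S}N+\frac{26}{10^4}<0.006.\tag{9}$$

*The set $U$ becomes empty.* Let $q_j$ be the probability that a fresh rollout of $\pi_j$ scores above $\Gamma$, when it starts uniformly in the set $U$ of phase $j$. Set $q_j=0$ if that set is empty. By (9), $\frac1J\sum_j\mathbb E[q_j\mathbf 1_{\mathcal E}]<0.006$. So the probability that $\mathcal E$ holds and more than half the phases have $q_j>1/4$ is below $0.05$.

Except with probability $2SJe^{-L/32}\le0.01$, every frequency computed in step 2 is within $1/8$ of its mean. Assume that none of these three failures occurs.

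In a phase with $q_j\le1/4$, at least half the states of $U$ have $\Pr(Y\le\Gamma)\ge1/2$, and these are removed. After $J/2>\log_2S$ such phases, $U$ is empty. Since every state $s$ was removed, some $\pi_j$ has $\Pr(Y\le\Gamma)\ge1/4$ when started at $s$.

*The bound on $G$.* Fix such an $s$ and $\pi_j$. By (7) and Chebyshev's inequality, with probability at least $1/4-1/9>1/8$ the rollout satisfies $\sum_{i<m}\gamma^ig(z_i)\le\Gamma+5E_0$.

Follow $\pi_j$ until this running sum first exceeds $\Gamma+5E_0$, or for $m$ steps if it never does. Let $\nu$ be the number of steps taken. Since $\lambda\le\gamma$, the $\lambda$-discounted gap incurred is at most $\Gamma+7E_0\le2\Gamma$. Moreover $\mathbb E\lambda^\nu\le\frac78+\frac1{8e}\le\frac{15}{16}$. Continuing optimally from time $\nu$ gives
$$G(s)\le2\Gamma+\tfrac{15}{16}\|G\|.$$
This holds for every $s$, so $\|G\|\le32\Gamma$. ∎

**Proof of Theorem 6.1.** Apply Lemma 9.1 at every pair with $D=0$ and $b=\tau\sigma$. Except with probability $2SAe^{-9k_m/50}$, we have $\|TV^*-V^*\|\le\tau\sigma$. The fixed point is then within $E=\tau\sigma H$ of $V^*$.

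Lemma 9.4 with $\lambda=\gamma$ bounds the loss by $22\tau\sigma H(1+Hk_m/k)$, which is the stated bound. The total failure probability is at most $(2+6H)SAe^{-9k_m/50}\le\delta$. ∎

**Proof of Theorem 6.2.** Use the toll MDP with the two given pairs as its only live pairs, and set
$$p=\frac\Lambda{10k},\qquad\Delta=\frac\sigma4\sqrt{\frac\Lambda k}.$$
Samples from other pairs do not depend on $\theta$. We may give the learner exactly $k$ samples from each live pair.

Under either value of $\theta$, none of these samples returns to $d$ with probability $(1-p)^{2k}\ge e^{-4pk}$. Conditional on this event, only the random payments carry information.

The Kullback–Leibler divergence between a payment of mean $0$ and one of mean $\Delta\le\sigma/4$ is at most $4\Delta^2/\sigma^2$ in either direction. The conditional divergence between the two data sets is thus at most $8k\Delta^2/\sigma^2=\Lambda/2$.

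The Bretagnolle–Huber inequality says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So for one value of $\theta$, the guess is wrong with probability at least
$$\tfrac14e^{-4pk-\Lambda/2}=\tfrac14e^{-0.9\Lambda}>\delta.$$
Lemma 9.5 gives the loss.

For the last statement, consider a nonadaptive learner with budget $k$. Fewer than $S/2$ states can have more than $2k$ samples at every action. Since $S\ge3$, at least two states have an action with at most $2k$ samples. ∎

**Proof of Corollary 6.3.** Use the two MDPs of the preceding proof, starting at $d$. They share one transition kernel. Given $k$ samples per pair, we can therefore simulate the whole run of a $k$-capped algorithm. We use the samples for the first $k$ visits to each pair, and the known kernel afterwards, when rewards are ignored.

The stored list changes at most $SAk$ times, so the algorithm eventually follows a stationary policy $\pi_\infty$. This policy is a function of the $k$ samples per pair and of randomness independent of $\theta$. By the preceding proof, for one value of $\theta$ we have $V^*(d)-V^{\pi_\infty}(d)\ge\epsilon_k$ with probability greater than $\delta$.

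Given the history at time $t$, the conditional probability that the list changes again is a nonnegative supermartingale whose mean tends to zero. It therefore tends to zero almost surely. Rewards in these MDPs are bounded, so $V_t-V^{\pi_\infty}(s_t)\to0$. Since $d$ is visited infinitely often, the cost diverges for every $\epsilon<\epsilon_k$. ∎

**Proof of Theorem 6.4.** Take $\lfloor S/3\rfloor\ge S/5$ disjoint copies of the toll MDP, with all actions at $x_0$ and $x_1$ live. Choose $(\theta,a^*)$ uniformly and independently in each copy, and set
$$K=100Ak,\qquad p=\frac1{20K},\qquad\Delta=\frac\sigma{200\sqrt k}.$$

Some copy receives at most $5Ak$ samples in expectation. It receives more than $K$ with probability at most $1/20$. Simulate all other copies, and stop with an arbitrary guess if the learner asks for more than $K$ samples from this one. We obtain a procedure for a single copy that uses at most $K$ samples. Its probability of guessing $\theta$ is at most $1/20$ below the learner's.

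Suppressing all returns from live actions changes the law of this procedure by at most $pK=1/20$ in total variation. Let $\mathbb P_{\theta,a^*}$ be the resulting law, and let $\mathbb P_0$ be the same law with all payments of mean zero. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\theta,a^*})\le\frac{4\Delta^2}{\sigma^2}\,\mathbb E_0[\text{number of samples from }(x_\theta,a^*)].$$
By Pinsker's and Jensen's inequalities, the total variation distance, averaged over the $2A$ choices of $(\theta,a^*)$, is at most $(\Delta/\sigma)\sqrt{K/A}=1/20$.

Under $\mathbb P_0$, any guess is right with probability $1/2$. The learner's guess is thus right with probability at most $1/2+3/20<2/3$. For some fixed choice of the hidden parameters, it is wrong with probability at least $1/3$. Lemma 9.5 gives the policy bound.

For value estimation, guess the $x_i$ with the larger estimated value. This guess is right whenever the error is below $\Delta H/2$, so the same argument applies. ∎

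**Proof of Theorem 6.5.** We first analyze step 3 of Algorithm 1. Condition on the earlier steps, and assume the conclusion of Lemma 9.9. Put $\bar G=32\Gamma$, so that $\bar G\ge E_0$. In this step $\lambda=1-1/m$ and $\tau=2/\sqrt m$. By (5),
$$\tau\sigma+(\gamma-\lambda)\|\hat V-V^*\|\le3E_0/m.$$
Let $W$ be the fixed point. Applying Lemma 9.1 to $V^*$ at every allowed pair gives $TV^*\le V^*+3E_0/m$. Hence $W\le V^*+3E_0$.

For a lower bound on $W$, let $\psi(x)=3x-x^2/\bar G$. On $[0,\bar G]$ we have $0\le\psi\le2\bar G$ and $1\le\psi'\le3$. Put $W'=V^*-\psi(G)$, which is independent of the fresh samples.

At a state $s$, choose an allowed pair $z$ with $G(s)=g(z)+\lambda P_zG$, and write $v=\operatorname{sd}_z(G)$. Then $P_zG-G(s)\le-g(z)+\bar G/m$. Concavity gives
$$\lambda P_z\psi(G)\le P_z\psi(G)=\psi(P_zG)-\frac{v^2}{\bar G}\le\psi(G(s))-g(z)+\frac{3\bar G}m-\frac{v^2}{\bar G}.$$
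Also $\operatorname{sd}_z(\psi(G))\le3v$. Lemma 9.1 applied to $W'$ therefore yields
$$T_zW'\ge W'(s)-\frac{3\bar G+3E_0}m+\frac{v^2}{\bar G}-3\tau v\ge W'(s)-\frac{15\bar G}m,$$
where we used $v^2/\bar G-3\tau v\ge-\frac94\tau^2\bar G=-9\bar G/m$. Hence $W\ge W'-15\bar G\ge V^*-17\bar G$.

Lemma 9.4 with $E=17\bar G$ now bounds the loss by
$$\frac{44HE}m=O\Big(L^{3/2}\,\frac{\sigma H}{\sqrt n}\Big(1+\frac H{An}\Big)\Big).$$
The events used in step 3 fail with probability at most $(4+6H)SAe^{-9L/50}\le0.01$. The overall success probability is thus at least $0.9$.

Algorithm 1 draws at most
$$SA(n+1)+N(m+n)+2JSLm\le C_1L^2SAn$$
samples, for an absolute constant $C_1$. Given the budget $k$, set $n=\lfloor k/(C_1L^2)\rfloor$, which is at least $1$ by hypothesis.

If $n\le H$, run Algorithm 1. The loss bound above becomes the stated one. If $n>H$, then $k\ge LH$, and we use Theorem 6.1 instead, with $k_m=L$ and $k$ rounded down to a multiple of $L$. Its loss is $O(\sigma H\sqrt{L/k})$, which also suffices. ∎
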